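\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\tp}{^{\top}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Shrinking without rotation in GLM regression with a partly known Gaussian design: two sample size thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In generalized linear regression with Gaussian covariates, covariant penalties give estimators whose mean is exactly parallel to the true parameter vector. They need either the population covariance matrix, or at least as many observations $n$ as covariates $p$. We ask what is possible in between, when the inverse covariance matrix is known up to an element of a given linear space $L$. For a class of models that includes linear, Logit and Weibull regression, the answer is governed by two ranks $r\le q$ of $L$. An estimator whose mean is always a nonzero multiple of the true vector exists if $n\ge r+1$, and does not exist if $n<r$. Its relative variance can be bounded uniformly over all covariance matrices if $n\ge q+9$, and cannot if $n<q$. When $p/n$ is bounded and $q/n$ stays below a constant smaller than one, every standardized contrast has variance $O(1/n)$, without sparsity or condition number assumptions. If a fraction $\rho$ of the inverse covariance matrix is unknown, this holds asymptotically for every $L$ when $p/n<1/\sqrt{\rho}$, while rotation is unavoidable for every $L$ when $p/n>1/(1-\sqrt{1-\rho})$. Both boundaries are sharp. We do not provide an efficient algorithm for the estimator that attains the variance bound.
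\end{abstract}

\section{Introduction}

\subsection{Setting and motivation}

Consider $n\ge1$ independent observations from a generalized linear model (GLM),
\begin{equation}
\bX_i\sim\mathcal N(\bm 0,A_0),\qquad T_i|\bX_i\sim p(T_i|\bX_i\cdot\bb_0),\qquad \bb_0\in\R^p ,
\label{model}
\end{equation}
with $A_0$ positive definite. Nuisance parameters are held fixed and left out of the notation. We write $\zeta=p/n$, $\|\bb\|_{A_0}^2=\bb\cdot A_0\bb$ and $S=\|\bb_0\|_{A_0}$. We call an estimator $\hat\bb$ \emph{rotation-free} on a set of parameters if, at each point of that set, it is integrable and $\E[\hat\bb]$ is a scalar multiple of $\bb_0$. The multiple may depend on all the parameters. If it is positive, the mean of the estimator has the correct signs and ratios for all regression coefficients.

Ridge regression lacks this property for correlated covariates. Massa, Jonker and Coolen \cite{MJC}, who call the property geometric unbiasedness, restore it with two covariant penalties. Their oracle penalty $\bb\cdot A_0\bb$ works at every $\zeta$, but uses all of $A_0$. Their empirical penalty substitutes the sample covariance matrix. It uses no knowledge of $A_0$, and breaks down at $\zeta=1$.

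Often one is in neither situation: the conditional independence graph of the covariates may be known, for example, while the strengths of the dependences are not. This raises the question studied here. \emph{How much must be known about $A_0$ to shrink without rotation when $p>n$?} We pose it for all estimators, penalized or not.

\subsection{Partial knowledge of the covariance}

Let $\Sym_p$ be the space of real symmetric $p\times p$ matrices. We assume that a positive definite matrix $\Theta_*$ and a linear space $L\subset\Sym_p$ of dimension $D$ are given, and that the precision matrix satisfies
\begin{equation}
\Theta_0:=A_0^{-1}\in\mathcal M:=\{\Theta\in\Theta_*+L:\ \Theta\succ0\}.
\label{M}
\end{equation}
The oracle setting is $L=\{0\}$ and the empirical setting is $L=\Sym_p$. If some entries of $\Theta_0$ are known, $L$ consists of the matrices supported on the other entries. Gaussian graphical models are of this type.

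The formulation is covariant. For invertible $G$, the change of basis
\begin{equation}
\bX_i\to (G\tp)^{-1}\bX_i,\qquad \bb\to G\bb,\qquad \Theta\to G\Theta G\tp,\qquad L\to GLG\tp
\label{basis}
\end{equation}
preserves (\ref{model}), (\ref{M}), $S$ and the rotation-free property. The choice $G=A_0^{1/2}$ turns $\Theta_0$ into $I$, and we call it whitening. It is used only in proofs.

\subsection{Previous work}

The rotation caused by ridge penalization was computed with the replica method in \cite{GLM}. Estimators that avoid it for an arbitrary unknown covariance are analysed for $\zeta<1$ in \cite{Dicker,ZSC,MJC,SK}. For $\zeta>1$, de-biasing methods typically use $A_0$ itself \cite{Bellec}, or sparsity and eigenvalue conditions \cite{JM}. Huang and Janson \cite{HJ} condition on the sufficient statistic of a known graphical model to construct knockoffs. We condition on the same statistic.

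Our first rank $r$ is the generic completion rank. It was introduced as an upper bound on the sample size at which the maximum likelihood estimator of $\Theta_0$ exists \cite{Uhler}, and it is closely tied to graph rigidity \cite{GS,BS,BDG}; see \cite{BGT} for generic linear spaces. It also decides whether the score matching estimator of $\Theta_0$ exists \cite{FL}. These works concern particular estimators of the covariance. We show that $r$ is an obstruction for every estimator of the regression vector. The geometric step behind this is a version of Connelly's observation that generically equivalent frameworks share their equilibrium stresses \cite{Connelly}. Our second rank $q$ is the one at which the rank reduction of Barvinok and Pataki \cite{Barvinok,Pataki} is no longer guaranteed to continue.

Our constructions combine Brillinger's identity for Gaussian covariates \cite{Brillinger} with the classical unbiased estimator of the natural parameter of an exponential family \cite{Hudson}. For decomposable graphs the latter has a closed form \cite{WEH}. The main technical work here is to bound its variance for arbitrary $L$, down to the threshold $q$ and with $D$ allowed to be of order $n^2$. We use integration by parts in the manner of Malliavin calculus \cite{Nualart}, along a vector field built from the Barvinok--Pataki directions. We know of no earlier determination of either threshold for the regression problem.

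\subsection{Aim and structure of the paper}

For each $L$ we want to know when a nontrivial rotation-free estimator exists, and when its accuracy can be guaranteed whatever $A_0$ is. Section \ref{sec:theory} answers both questions to within a bounded number of observations and gives the high dimensional limit. Section \ref{sec:appl} treats examples, and section \ref{sec:disc} discusses the limits of the results. The proofs are in the appendices.

\section{Rotation-free estimators}
\label{sec:theory}

We write $\langle M,M'\rangle=\Tr(M\tp M')$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The symbols $C,c$ denote positive absolute constants and $C_\epsilon$ a constant depending only on $\epsilon$. Their values may change between lines. We make two assumptions on the GLM.
\begin{itemize}
\item[(A)] $p(T|y)$ is a density with respect to a fixed $\sigma$-finite measure. It is strictly positive, and continuous in $y$.
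\item[(B)] There is a known function $\psi$ with the following properties. For $Z\sim\mathcal N(0,1)$ and $T|Z\sim p(T|SZ)$, the quantity $\omega(S):=\E[(1+Z^2)\psi(T)^2]$ is finite for $S\ge0$, and $\kappa(S):=\E[Z\psi(T)]/S$ is positive for $S>0$. Both are continuous on $(0,\infty)$.
\end{itemize}
The negative results use only (A), and the positive ones only (B). Since $\E[\bX_i|\bX_i\cdot\bb_0]=A_0\bb_0\,(\bX_i\cdot\bb_0)/S^2$, we have Brillinger's identity
\begin{equation}
\E[\bX_i\psi(T_i)]=\kappa(S)A_0\bb_0 ,
\label{brill}
\end{equation}
where the right side is read as zero if $\bb_0=\bm0$.

\subsection{Two ranks}

Define
\begin{align}
r(L)&:=\min\{m\ge0:\ \text{some }X\in\R^{m\times p}\text{ has }X\Omega\ne0\text{ for all }\Omega\in L\setminus\{0\}\},\\
q(L)&:=\max\{N\ge0:\ \text{some }Y\in\R^{N\times p}\text{ has }YLY\tp=\Sym_N\}.
\end{align}
In words, $q$ is the largest dimension of a subspace of $\R^p$ on which the quadratic form $\Theta_0$ obeys no known linear constraint. Both ranks are invariant under (\ref{basis}). Each defining condition asks a polynomial matrix to have full rank, so it can be tested almost surely on a single Gaussian $X$ or $Y$. Both ranks are $0$ in the oracle setting and $p$ in the empirical setting. Appendix \ref{app:ranks} shows that in general
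\begin{equation}
r\le q\le p,\qquad \binom{q+1}{2}\le D\le\binom{p+1}{2}-\binom{p-r+1}{2}.
\label{ranks}
\end{equation}

\subsection{Existence}

\begin{result}[Existence threshold]\label{res:exist}
Assume (\ref{model}), (\ref{M}), (A) and (B).
\begin{itemize}
\item[(a)] Let $n<r$. Suppose that $\hat\bb$ is rotation-free for $(\Theta_0,\bb_0)\in U\times O$, where $U\subset\mathcal M$ is relatively open, $O\subset\R^p$ is open, and both are nonempty. Then for almost every $\bb_0\in O$ we have $\E[\hat\bb]=\bm0$ for all $\Theta_0\in U$.
\item[(b)] Let $n\ge r+1$. There is an explicit estimator with finite variance such that $\E[\hat\bb]=k(\Theta_0)\kappa(S)\bb_0$, with $k(\Theta_0)>0$, for all $\Theta_0\in\mathcal M$ and all $\bb_0$.
\end{itemize}
\end{result}

The proof is in Appendix \ref{app:exist}. Part (a) is local, so neither eigenvalue bounds nor a good initial guess of the parameters can circumvent it. At $n=r$ the answer can depend on the GLM (section \ref{sec:boundary}). Hence no statement in terms of $L$ alone can close the gap of one observation.

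An estimator may ignore some of the responses. Part (a) therefore also covers the proposal in \cite{MJC} to build a proxy for $A_0$ from earlier data. Whatever method is used, removing the rotation exactly requires at least $r$ covariate vectors in total.

\subsection{Variance}

A rotation-free estimator can be rescaled freely, so we measure its accuracy by the relative variance
\begin{equation}
\E\big[\|\hat\bb-\E[\hat\bb]\|_{A_0}^2\big]\Big/\|\E[\hat\bb]\|_{A_0}^2 ,
\label{relvar}
\end{equation}
taken to be infinite if the mean is zero. For the estimators of \cite{MJC} this is the finite sample counterpart of the ratio $v_\star^2/w_\star^2$ of replica symmetric order parameters. At fixed $S$ it does not depend on $A_0$. We ask when a bound that is independent of $A_0$ survives under partial knowledge.

Fix $0<S_1<S_2<\infty$, and consider the parameters with $\Theta_0\in\mathcal M$ and $S_1<S<S_2$. Let $\mathcal V_n(\mathcal M)$ be the infimum, over estimators that are rotation-free on this set, of the supremum of (\ref{relvar}) on this set. Put
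\[
\mathcal V_n(L):=\sup_{\Theta_*\succ0}\mathcal V_n(\mathcal M).
\]
Thus $A_0$ ranges over all covariance matrices, and the statistician is told $\Theta_0$ modulo $L$.

\begin{result}[Variance threshold]\label{res:var}
Assume (\ref{model}), (\ref{M}), (A) and (B).
\begin{itemize}
\item[(a)] If $n<q$, then $\mathcal V_n(L)=\infty$.
\item[(b)] If $n\ge q+9$, then $\mathcal V_n(L)<\infty$.
\item[(c)] Let $0<\epsilon\le1$ and $n-q\ge\epsilon n\ge32$. There is an estimator such that, for all $\Theta_0\in\mathcal M$ and all $\bb_0$,
\begin{equation}
\E[\hat\bb]=\kappa(S)\bb_0,\qquad \Cov(\hat\bb)\preceq C_\epsilon(1+\zeta)^2\,\omega(S)\,\frac{A_0^{-1}}{n}.
\label{main}
\end{equation}
\end{itemize}
\end{result}

Part (a) is proved in Appendix \ref{app:lower}, and parts (b) and (c) in Appendices \ref{app:theta} and \ref{app:var}. The estimator is
\begin{equation}
\hat\bb=\hat\Theta_m\,\frac1{n-m}\sum_{i=m+1}^n\bX_i\psi(T_i),\qquad \hat\Theta_m=\Theta_*+\nabla\log f_*(s),
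\label{estimator}
\end{equation}
for a suitable $m$. Here $s$ is the orthogonal projection of $\frac12\sum_{i\le m}\bX_i\bX_i\tp$ on $L$, and $f_*$ is the density of $s$ when $\Theta_0=\Theta_*$. The gradient is understood in the weak sense (\ref{score}) below. For $L=\{0\}$ and $m=0$, in the linear and Logit models, (\ref{estimator}) is the rescaled limit of the oracle estimator under strong penalization.

Taking the trace in (\ref{main}) bounds the total variance by $C_\epsilon\zeta(1+\zeta)^2\omega(S)\alpha^2$, with $\alpha^2=\Tr(A_0^{-1})/p$. The covariance matrix thus enters through the same two scalars, $S$ and $\alpha$, as in the oracle variance $v_\star^2\alpha^2$ of \cite{MJC}. The constant $C_\epsilon$ does not depend on $L$, on the number of unknown entries in any row of $\Theta_0$, or on the spectrum of $A_0$.

\subsection{The high dimensional limit}

\begin{result}[Phase boundaries]\label{res:phase}
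Under the same assumptions, let $n,p\to\infty$ with $p/n\to\zeta\in(0,\infty)$ and $D/\binom{p+1}{2}\to\rho\in[0,1]$. The following hold for all large $n$.
\begin{itemize}
\item[(a)] If $\zeta\sqrt\rho<1$, then for every $L$ there is an estimator satisfying (\ref{main}), with $\epsilon=(1-\zeta\sqrt\rho)/2$.
\item[(b)] If $\zeta(1-\sqrt{1-\rho})>1$, then for every $L$ each estimator that is rotation-free on $\mathcal M\times\R^p$ has mean zero for almost every $\bb_0$.
\item[(c)] If $\zeta(1-\sqrt{1-\rho})<1<\zeta\sqrt\rho$, then for almost every $L$ of dimension $D$ there are rotation-free estimators with a positive multiple, but $\mathcal V_n(L)=\infty$.
\end{itemize}
\end{result}

This is derived from Results \ref{res:exist} and \ref{res:var} in Appendix \ref{app:ranks}. At $\rho=1$ the two boundaries meet at $\zeta=1$, where the empirical penalty fails. As $\rho\to0$ both diverge, as for the oracle. If a quarter of the entries of $\Theta_0$ are unknown, then (\ref{main}) holds for all $\zeta<2$, wherever those entries are. No placement of them allows $\zeta>4+2\sqrt3$.

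\section{Application to selected models}
\label{sec:appl}

\subsection{Linear, Logit and Weibull regression}

All three models satisfy (A) and (B).

For the linear model $T=\bX\cdot\bb_0+\text{Gaussian noise}$, take $\psi(T)=T$. Then $\kappa=1$. Result \ref{res:var}(c) gives exactly unbiased estimators of all coefficients, with variances of order $(A_0^{-1})_{jj}/n$ at bounded $S$ and $\zeta$, also for $\zeta>1$.

For the Logit model $p(T|y)=e^{Ty}/2\cosh y$ with $T=\pm1$, take $\psi(T)=T$. Then $\omega=2$ and $\kappa(S)=\E[\cosh^{-2}(SZ)]<1$, so the estimator shrinks $\bb_0$ without rotating it.

For the Weibull model in the parametrization of \cite{MJC}, we have $-\log T=\sigma_0\bX\cdot\bb_0+\phi_0-\sigma_0\log\mathcal E$, with $\mathcal E$ an independent standard exponential variable. The choice $\psi(T)=-\log T$ gives $\kappa=\sigma_0$. None of these choices uses the nuisance parameters.

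\subsection{Covariance models}

\emph{An unknown block.} Let $L_1$ consist of the matrices supported on the leading $h\times h$ block, and $L_2$ of those supported on the union of the first $h$ rows and the first $h$ columns. Under $L_2$ one knows only the conditional covariance of the last $p-h$ covariates given the first $h$.

In both cases $r=q=h$. Indeed, if $X$ has fewer than $h$ rows, it annihilates some $uu\tp\in L_1\subset L_2$ with $u\neq0$. If $Y$ has more than $h$ rows, there is $v\ne0$ such that the first $h$ coordinates of $Y\tp v$ vanish, and then $vv\tp\perp YL_2Y\tp$. So both transitions occur at $\zeta=p/h$ in the limit. This equals $1/\sqrt\rho$ for $L_1$ and $1/(1-\sqrt{1-\rho})$ for $L_2$. Neither boundary in Result \ref{res:phase}(a,b) can therefore be moved.

\emph{Graphical models.} Here the diagonal and the entries on the edges of a graph are unknown. Planar graphs have $r\le4$ \cite{GS}, so five observations allow rotation-free estimation in any dimension. For any graph with $o(p^2)$ edges, (\ref{main}) holds asymptotically at every $\zeta$. For the complete bipartite graph with two parts of size $p/2>2$, one has $r=p/2$, while the maximum likelihood estimator of $A_0$ exists almost surely from $O(\sqrt p)$ observations \cite{BS}. Between these sample sizes one can insert that estimator into the oracle penalty. By Result \ref{res:exist}(a), neither this nor any other procedure is then rotation-free with a nonzero multiple.

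\subsection{The boundary case $n=r$}
\label{sec:boundary}

Take two independent covariates $x_1,x_2$ with unknown variances, so that $r=1$, and let $n=1$. In the linear model the estimator $T\,(|x_2|\,\mathrm{sgn}\,x_1,\ |x_1|\,\mathrm{sgn}\,x_2)$ has mean $\E[|x_1x_2|]\,\bb_0$.

In the Logit model, the mean of any estimator given $(|x_1|,|x_2|)$ has the form
\[
\mathbf c_0+\mathbf c_+\tanh y_++\mathbf c_-\tanh y_-,\qquad y_\pm=|x_1|\beta_{0,1}\pm|x_2|\beta_{0,2},
\]
where the vectors $\mathbf c_0,\mathbf c_\pm$ do not depend on $\bb_0$. If the estimator is rotation-free, then by (\ref{wedge}) below and continuity this vector is almost surely parallel to $\bb_0$ for all $\bb_0$. The functions $1,\tanh y_+,\tanh y_-$ are linearly independent over the polynomials in $\bb_0$. Hence the linear forms $\det(\mathbf c_0,\bb_0)$ and $\det(\mathbf c_\pm,\bb_0)$ vanish identically, and the mean is zero.

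\section{Discussion and conclusion}
\label{sec:disc}

The failure of the empirical penalty beyond $\zeta=1$ is shared by every estimator that knows nothing about $A_0$. Partial knowledge replaces the dimension $p$ by two smaller numbers. The rank $r$ decides whether rotation can be removed at all. The rank $q$ decides whether this can be done with an accuracy that is independent of $A_0$. In the proportional regime, any fixed relative excess of $n$ over $q$ already gives variances of order $1/n$.

The results have four limits. First, they concern the exact absence of rotation, and do not exclude a small rotation below $r$. Second, Result \ref{res:var}(a) takes the worst case over the known part of $\Theta_0$. For a particular $\Theta_*$, such as the zero pattern of a graphical model, fewer than $q$ observations may suffice; the positive results hold for every $\Theta_*$. Third, we have not optimized $C_\epsilon$ or the number $9$, and do not claim to attain the oracle's value of $v_\star/w_\star$. Fourth, (\ref{estimator}) involves the density of a projected Wishart matrix, for which we have no efficient algorithm in general. The optimal relative variance as a function of $\zeta$ and $\rho$, and its attainment by a computable estimator, remain open.

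\appendix

\section{The two ranks}
\label{app:ranks}

In the appendices we assume $D\ge1$. For $D=0$ the negative statements are empty, and the positive ones follow by using $\Theta_*$ as the estimator of $\Theta_0$.

Let $\Pi$ be the orthogonal projection of $\R^{p\times p}$ on $L$, and let $\Omega_1,\dots,\Omega_D$ be an orthonormal basis of $L$. For a matrix $X$ whose rows are covariate vectors, put $s(X)=\frac12\Pi(X\tp X)$. For $\Omega\in L$,
\begin{equation}
\langle\Omega,\mathrm ds_X[H]\rangle=\langle X\Omega,H\rangle .
\label{ds}
\end{equation}
So $\mathrm ds_X$ maps onto $L$ exactly when $X\Omega\ne0$ for all nonzero $\Omega\in L$.

\emph{Proof of (\ref{ranks}).} The bounds $q\le p$ and $\binom{q+1}2\le D$ are immediate. If $X$ has $r$ rows, the space $\{\Omega\in\Sym_p:X\Omega=0\}$ has dimension at least $\binom{p-r+1}2$. For some $X$ it meets $L$ only in zero, which gives the upper bound on $D$.

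For $r\le q$ we use the rank reduction of \cite{Barvinok,Pataki}. Let $Y\tp Y$ have rank $N>q$, with $Y\in\R^{N\times p}$. There is a nonzero $H\in\Sym_N$ orthogonal to $YLY\tp$. Choose $t$ so that $I+tH$ is positive semidefinite and singular. Then $Y\tp(I+tH)Y$ has lower rank and the same projection on $L$. By iteration, $s(\R^{q\times p})$ is the projection of the whole positive semidefinite cone, and so has interior points in $L$. By Sard's theorem $\mathrm ds_X$ is onto for some $X\in\R^{q\times p}$.\qed

\emph{Proof of Result \ref{res:phase}.} By (\ref{ranks}),
\[
1-\sqrt{1-\rho}-o(1)\le r/p\le q/p\le\sqrt\rho+o(1).
\]
Parts (a) and (b) now follow from Results \ref{res:var}(c) and \ref{res:exist}(a).

For (c), let $r'$ be the smallest and $q'$ the largest integer in $[0,p]$ satisfying the respective bound on $D$ in (\ref{ranks}). Fix matrices $X$ and $Y$ of full rank with $r'$ and $q'$ rows. Almost every $L$ is in general position with respect to the kernels of $\Omega\mapsto X\Omega$ and $\Omega\mapsto Y\Omega Y\tp$. The first map is then injective on $L$, and the second maps $L$ onto $\Sym_{q'}$. Hence $r=r'$ and $q=q'$, so $r+1\le n<q$ for large $n$. Apply Results \ref{res:exist}(b) and \ref{res:var}(a).\qed

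\section{The existence threshold}
\label{app:exist}

The law of $X$ under $\Theta\in\mathcal M$ has a density proportional to
\begin{equation}
\exp\big(-\langle\Theta-\Theta_*,s(X)\rangle\big)
\label{expfam}
\end{equation}
with respect to its law under $\Theta_*$. Thus $s$ is sufficient for $\Theta$ given the covariates. It is also complete on every nonempty relatively open $U\subset\mathcal M$: a function of $s$ with mean zero for all $\Theta\in U$ vanishes almost surely \cite[Theorem 4.3.1]{LR}.

\subsection{Proof of Result \ref{res:exist}(a)}

We first find a null vector of $X$ that depends on $X$ only through $s$. Since $n<r$, (\ref{ds}) shows that the Jacobian of the polynomial map $s:\R^{n\times p}\to L$ has rank less than $D$ everywhere. By the Jacobian criterion its components are algebraically dependent. Let $F$ be a nonzero polynomial on $L$ of least degree with $F\circ s\equiv0$. Differentiating and using (\ref{ds}) gives
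\[
X\,\nabla F(s(X))=0\qquad\text{for all }X .
\]
The $L$-valued polynomial $\nabla F$ is nonzero and has lower degree than $F$, so $\nabla F\circ s\not\equiv0$. Choose a column $\mathbf h(t)$ of the matrix $\nabla F(t)$ with $\mathbf h\circ s\not\equiv0$. Then $X\mathbf h(s(X))=0$ always, and $\mathbf h(s(X))\ne\bm0$ almost surely.

Let $\mu_t$ be the conditional law of $X$ given $s=t$, which does not depend on $\Theta$. Define the jointly measurable function
\[
\mathbf m(t,\bb)=\int\mu_t(\mathrm dX)\int\hat\bb(X,T_1,\dots,T_n)\prod_{i=1}^np(T_i|\bX_i\cdot\bb)\,\mathrm dT_i ,
\]
setting it to zero where the integral is not absolutely convergent. The integrand depends on $\bb$ only through $X\bb$. Hence, for almost every $t$ under the law of $s$,
\begin{equation}
\mathbf m(t,\bb+u\mathbf h(t))=\mathbf m(t,\bb)\qquad\text{for all }\bb\in\R^p,\ u\in\R .
\label{shift}
\end{equation}

For fixed $\bb\in O$, the exterior product $\mathbf m(s,\bb)\wedge\bb$ has mean zero for all $\Theta\in U$. By completeness it vanishes almost surely. By Fubini's theorem, for almost every $t$,
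\begin{equation}
\mathbf m(t,\bb)\wedge\bb=0\qquad\text{for almost every }\bb\in O .
\label{wedge}
\end{equation}

Fix $t$ with $\mathbf h(t)\ne\bm0$ for which (\ref{shift}) and (\ref{wedge}) hold. Note that $p\ge r\ge2$. Almost every $\bb\in O$ is linearly independent of $\mathbf h(t)$, and is such that the identity in (\ref{wedge}) holds at $\bb$ and at $\bb+\mathbf h(t)/j$ for all large integers $j$. By (\ref{shift}), $\mathbf m(t,\bb)$ is then parallel to two independent vectors, and so is zero. A second use of Fubini's theorem gives $\mathbf m(s,\bb)=\bm0$ almost surely, for almost every $\bb\in O$. The laws (\ref{expfam}) have the same null sets, so the claim follows for all $\Theta_0\in U$.\qed

\subsection{Proof of Result \ref{res:exist}(b)}

Let $X$ contain the first $n-1\ge r$ covariate vectors. Define $\Gamma:L\to L$ by $\Gamma\Omega=\Pi(X\tp X\Omega)$; this is the operator used in score matching \cite{FL}. Since $\langle\Omega',\Gamma\Omega\rangle=\langle X\Omega',X\Omega\rangle$, the polynomial $\det\Gamma$ is nonnegative and not identically zero. So $k(\Theta_0):=\E[\det\Gamma]>0$.

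The polynomial vector fields $V_j(X)=X\,[\mathrm{adj}(\Gamma)\Omega_j]$ satisfy $\Pi(X\tp V_j)=(\det\Gamma)\,\Omega_j$. Gaussian integration by parts gives
\[
\E[\dv V_j]=\E\langle X\tp V_j,\Theta_0\rangle=\E\langle X\tp V_j,\Theta_*\rangle+k(\Theta_0)\langle\Omega_j,\Theta_0-\Theta_*\rangle .
\]
Hence the polynomial statistic
\[
\tilde\Theta=(\det\Gamma)\,\Theta_*+\sum_{j=1}^D\big(\dv V_j-\langle X\tp V_j,\Theta_*\rangle\big)\Omega_j
\]
has mean $k(\Theta_0)\Theta_0$. By independence and (\ref{brill}), $\hat\bb=\tilde\Theta\,\bX_n\psi(T_n)$ has the required mean and a finite variance.\qed

\section{Unbounded variance below $q$}
\label{app:lower}

We prove Result \ref{res:var}(a) by letting $L$ degenerate to a space to which Result \ref{res:exist}(a) applies. Suppose that $n<q$ and $1+\mathcal V_n(L)<K<\infty$.

Choose an invertible $G$ whose first $q$ rows form a matrix $Y$ with $YLY\tp=\Sym_q$. Put $G_j=\mathrm{diag}(I_q,j^{-1}I_{p-q})\,G$ and $L_j=G_jLG_j\tp$. Along a subsequence, the projections $\Pi_j$ on $L_j$ converge to the projection on a space $L_\infty$. Since $G_j\Omega G_j\tp\to Y\Omega Y\tp\oplus0$, this space contains $\Sym_q\oplus0$. Therefore $r(L_\infty)\ge q>n$.

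By (\ref{basis}), $\mathcal V_n(L_j)=\mathcal V_n(L)$. So there are estimators $\mathbf f_j$ that are rotation-free for positive definite $\Theta_0\in I+L_j$ and $S_1<S<S_2$, and that satisfy there
\[
\E[\mathbf f_j]\ne\bm0,\qquad \E\|\mathbf f_j\|^2_{A_0}\le K\|\E[\mathbf f_j]\|^2_{A_0}.
\]

Let $\varrho=\varrho_{\Theta,\bb}$ be the square root of the joint density of the data. By (A) and Scheff\'e's lemma it depends continuously on $(\Theta,\bb)$ in $L^2$. Fix $\bb_*$ with $S_1<\|\bb_*\|<S_2$, and write $\varrho_*$ and $\E_*$ for the point $(I,\bb_*)$. Choose open neighbourhoods $U\subset\Sym_p$ of $I$ and $O\subset\R^p$ of $\bb_*$ such that on $U\times O$
\[
S_1<S<S_2,\qquad \tfrac12I\preceq\Theta\preceq2I,\qquad \|\varrho-\varrho_*\|_2\le\frac1{6\sqrt K}.
\]
At the points of $U\times O$ with $\Theta\in I+L_j$ we have $\|\mathbf f_j\varrho\|_2\le2\sqrt K\|\E[\mathbf f_j]\|$. The Cauchy--Schwarz inequality then gives
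\[
\|\E[\mathbf f_j]-\E_*[\mathbf f_j]\|\le\|\varrho-\varrho_*\|_2\big(\|\mathbf f_j\varrho\|_2+\|\mathbf f_j\varrho_*\|_2\big)\le\tfrac13\big(\|\E[\mathbf f_j]\|+\|\E_*[\mathbf f_j]\|\big).
\]
Rescale $\mathbf f_j$ so that $\|\E_*[\mathbf f_j]\|=1$. At all these points we obtain
\begin{equation}
\tfrac12\le\|\E[\mathbf f_j]\|\le2,\qquad\|\mathbf f_j\varrho\|_2\le4\sqrt K .
\label{bounded}
\end{equation}
Along a further subsequence, $\mathbf f_j\varrho_*$ converges weakly in $L^2$. As $\varrho_*>0$, we can write the limit as $\mathbf f\varrho_*$.

Now fix $\bb\in O$ and $\Theta=I+\Omega\in U$ with $\Omega\in L_\infty$. Let $\varrho$ belong to $(\Theta,\bb)$ and $\varrho_j$ to $(I+\Pi_j\Omega,\bb)$. By (\ref{bounded}), $\mathbf f_j\varrho_j$ is bounded in $L^2$ for large $j$. The sets $\{\|X\|\le u,\ \varrho/\varrho_*\le u\}$ exhaust the sample space as $u\to\infty$, and on each of them $\varrho_j/\varrho_*\to\varrho/\varrho_*$ uniformly. Hence $\mathbf f_j\varrho_j\to\mathbf f\varrho$ weakly in $L^2$. Since $\varrho_j\to\varrho$ in norm,
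\[
\E_{\Theta,\bb}[\mathbf f]=\lim_j\int\mathbf f_j\varrho_j^2 .
\]
This limit is a multiple of $\bb$ and has norm at least $\frac12$. So $\mathbf f$ is rotation-free, with a mean that never vanishes, on $(U\cap(I+L_\infty))\times O$. This contradicts Result \ref{res:exist}(a).\qed

\section{Unbiased estimation of the precision matrix}
\label{app:theta}

\begin{lemma}\label{lem:theta}
Let $m\ge q+8$ and $N=m+1$, and let $X$ contain $m$ covariate vectors. There is a function $\hat\Theta_m$ of $s(X)$ such that, for every $\Theta_0\in\mathcal M$,
\[
\E[\hat\Theta_m]=\Theta_0,\qquad\E\big\|A_0^{1/2}\hat\Theta_mA_0^{1/2}-I\big\|^2\le CN^6(N+p).
\]
If also $N-q\ge\epsilon N$, the bound improves to $C_\epsilon(N+p)$.
\end{lemma}

The idea is to add an auxiliary Gaussian row $z$ to $X$. As $N>q$, the enlarged matrix can be deformed without changing its sufficient statistic. Such deformations let us move $s(X)$ in the direction $\Pi(zz\tp)$, and averaging over $z$ reaches all directions in $L$. We first show that the deformations are not too degenerate.

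\subsection{A negative moment bound}

\begin{lemma}\label{lem:small}
Let $Y\in\R^{N\times p}$ be arbitrary, with $k:=N-q\ge9$. Let $\Lambda$ be the orthogonal complement of $YLY\tp$ in $\Sym_N$, with orthogonal projection $\Pi_\Lambda$. For $v$ uniform on the unit sphere of $\R^N$, put $a=\|\Pi_\Lambda(vv\tp)\|^2$. Then $\E[a^{-2}]\le CN^6$. If $k\ge\epsilon N$, then $\E[a^{-2}]\le C_\epsilon$.
\end{lemma}

\begin{proof}
Any $k-1$ vectors of $\R^N$ are annihilated by some nonzero element of $\Lambda$. To see this, let $G\in\R^{(q+1)\times N}$ have orthonormal rows orthogonal to those vectors. By the definition of $q$, some nonzero $H\in\Sym_{q+1}$ is orthogonal to $GYL(GY)\tp$, and $G\tp HG$ is the required element. In other words $r(\Lambda)\ge k$. Applying (\ref{ranks}) to $\Lambda$ gives
\begin{equation}
\dim\Lambda\ge k(k+1)/2 .
\label{dimLambda}
\end{equation}

For $i=1,\dots,9$, choose successively $H_i\in\Lambda$ with $\|H_i\|=1$ and $H_iu_j=0$ for all $j<i$, and a unit eigenvector $u_i$ of $H_i$ whose eigenvalue obeys $|\lambda_i|\ge N^{-1/2}$. The $u_i$ are orthonormal. Extend them to an orthonormal basis, and let $g\sim\mathcal N(0,I_N)$ have coordinates $g_i$ in it. Then $g\cdot H_ig$ equals $\lambda_ig_i^2$ plus a function of $g_{i+1},\dots,g_N$. The probability that $g_i^2$ lies in a given interval of length $\ell$ is at most $C\sqrt\ell$. Integrating over $g_1,\dots,g_9$ in this order gives
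\[
\mathbb P\big(\|\Pi_\Lambda(gg\tp)\|\le t\big)\le\mathbb P\big(|g\cdot H_ig|\le t\text{ for all }i\big)\le(Ct\sqrt N)^{9/2}.
\]
Hence $\E\|\Pi_\Lambda(gg\tp)\|^{-2\nu}\le CN^{\nu}$ for $\nu\in\{2,11/5\}$. Take $v=g/\|g\|$, so that $\|\Pi_\Lambda(gg\tp)\|^2=\|g\|^4a$ with independent factors. By Jensen's inequality $\E\|g\|^{-4\nu}\ge N^{-2\nu}$. Thus $\E[a^{-\nu}]\le CN^{3\nu}$ for both values of $\nu$, which proves the first claim.

Now let $k\ge\epsilon N$. For $H\in\Sym_N$ of unit norm, $\E(v\cdot Hv)^2=(2+(\Tr H)^2)/(N(N+2))$. Summing over an orthonormal basis of $\Lambda$ and using (\ref{dimLambda}) gives $\E[a]\ge\epsilon^2/2$. As $a\le1$, also $\E[\sqrt a]\ge\epsilon^2/2$. The function $\sqrt a$ is $2$-Lipschitz in $v$. Concentration on the sphere \cite[Theorem 5.1.4]{Vershynin} therefore gives $\mathbb P(\sqrt a\le\epsilon^2/4)\le2e^{-c\epsilon^4N}$. By H\"older's inequality,
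\[
\E[a^{-2}]\le(4/\epsilon^2)^4+\big(\E[a^{-11/5}]\big)^{10/11}\big(2e^{-c\epsilon^4N}\big)^{1/11}\le C_\epsilon .\qedhere
\]
\end{proof}

\subsection{Integration by parts}

In this subsection and the next, $\Theta_0=I$. Let $Y\in\R^{N\times p}$ be $X$ with an independent row $z\sim\mathcal N(0,I_p)$ appended. Let $e$ be the last basis vector of $\R^N$, so that $z=Y\tp e$, and put $W=YY\tp$.

Let $\mathfrak g$ be the Lie algebra of $N\times N$ matrices with zero last row, with an orthonormal basis $(h_\alpha)$. For $h\in\mathfrak g$ define
\[
\partial_hF(Y)=\frac{\mathrm d}{\mathrm dt}F(\exp(th)Y)\Big|_{t=0},\qquad\partial_\alpha:=\partial_{h_\alpha}.
\]
Then $[\partial_h,\partial_{h'}]=\partial_{h'h-hh'}$. Since $s=s(X)=\frac12\Pi(Y\tp Y-zz\tp)$, we have
\begin{equation}
\partial_hz=0,\qquad\partial_hs=\Pi(Y\tp hY),\qquad\partial_hW=hW+Wh\tp .
\label{derivs}
\end{equation}

Call a Borel function of $Y$ \emph{regular} if it is smooth along the orbits of the group generated by $\exp\mathfrak g$, and if it and all its iterated derivatives $\partial_\alpha\partial_\gamma\cdots$ have at most polynomial growth. For regular $F$, change variables in $\E[F(\exp(th_\alpha)Y)]$ and differentiate at $t=0$. This gives
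\begin{equation}
\E[\partial_\alpha F]=\E[Fw_\alpha],\qquad w_\alpha=\langle h_\alpha,W-pI\rangle .
\label{ibp0}
\end{equation}
For a field $B=\sum_\alpha B_\alpha h_\alpha$ with regular coefficients, put $\delta=\sum_\alpha(w_\alpha B_\alpha-\partial_\alpha B_\alpha)$. By (\ref{ibp0}),
\begin{equation}
\E\Big[\sum_\alpha B_\alpha\partial_\alpha F\Big]=\E[F\delta].
\label{ibp}
\end{equation}

Let $J:\mathfrak g\to\mathfrak g$ be the linear map $h\mapsto\partial_hB$, and let $\mathrm{ad}_Bh=Bh-hB$. Take $F=\delta$ in (\ref{ibp}), and apply (\ref{ibp0}) to the resulting terms $w_\alpha B_\gamma\partial_\gamma B_\alpha$. We obtain
\begin{align*}
\E[\delta^2]&=\E\sum_{\alpha,\gamma}\Big(B_\alpha B_\gamma\,\partial_\gamma w_\alpha+\partial_\alpha B_\gamma\,\partial_\gamma B_\alpha+B_\gamma[\partial_\alpha,\partial_\gamma]B_\alpha\Big)\\
&=\E\Big[\langle B,BW+WB\tp\rangle+\Tr(J^2)+\Tr(J\,\mathrm{ad}_B)\Big].
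\end{align*}
Left or right multiplication by a matrix $M$, as an operator on $\R^{N\times N}$, has Hilbert--Schmidt norm $\sqrt N\|M\|$. Therefore
\begin{equation}
\E[\delta^2]\le\E\Big[2\|W\|_{\rm op}\|B\|^2+\|J\|_{\rm HS}^2+2\sqrt N\,\|B\|\,\|J\|_{\rm HS}\Big].
\label{delta}
\end{equation}

\subsection{The vector field}

Let $P$ be the orthogonal projection of $\Sym_N$ on $YLY\tp$, and put
\[
R=P(ee\tp),\qquad Q=ee\tp-R,\qquad a=\|Q\|^2=e\cdot Qe .
\]
Since $Q\perp YLY\tp$, we have $\Pi(Y\tp QY)=0$. Define $\iota:\Sym_N\to\mathfrak g$ by $\iota(M)=(I-ee\tp)M(I+ee\tp)$. This sets the last row to zero and doubles the last column. So $\|\iota(M)\|\le\sqrt2\|M\|$, and the symmetric part of $\iota(M)$ is $M-(e\cdot Me)ee\tp$. For $\eta>0$ set $B=-\iota(Q)/(a+\eta)$. By (\ref{derivs}),
\begin{equation}
\sum_\alpha B_\alpha\partial_\alpha s=\Pi(Y\tp BY)=\frac a{a+\eta}\,\Pi(zz\tp),\qquad\|B\|^2\le\frac2a .
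\label{field}
\end{equation}

We next bound $J$. Replacing $Y$ by $\exp(th)Y$ moves the subspace $YLY\tp$ by the invertible map $\exp(t\mathcal H)$, where $\mathcal HM=hM+Mh\tp$. Its dimension is thus constant along orbits, $P$ is smooth along them, and
\[
\partial_hP=(1-P)\mathcal HP+P\mathcal H^*(1-P).
\]
All iterated derivatives of $P$ are therefore bounded, and $B$ is regular. Moreover
\[
-\partial_hQ=(1-P)(hR+Rh\tp)+P(h\tp Q+Qh).
\]
The two terms are orthogonal, so $\sum_\alpha\|\partial_\alpha Q\|^2\le4N(\|R\|^2+\|Q\|^2)=4N$. From $|\partial_ha|\le2\sqrt a\|\partial_hQ\|$ we get $\|\partial_hB\|\le3\sqrt2\,\|\partial_hQ\|/a$. Hence $\|J\|^2_{\rm HS}\le72N/a^2$. Since $a\le1$, (\ref{delta}) gives, uniformly in $\eta$,
\begin{equation}
\E[\delta^2]\le\mathcal I:=\E\big[(4\|W\|_{\rm op}+96N)\,a^{-2}\big].
\label{I}
\end{equation}

The law of $Y$ is unchanged if $Y$ is multiplied on the left by an independent Haar orthogonal matrix. This preserves $\|W\|_{\rm op}$, and replaces $e$ by a uniform unit vector in the definition of $a$. We may thus apply Lemma \ref{lem:small} conditionally on $Y$. Together with the standard bound $\E\|W\|_{\rm op}\le C(N+p)$ \cite[Theorem 4.4.5]{Vershynin}, this shows that $a>0$ almost surely, and that
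\begin{equation}
\mathcal I\le CN^6(N+p),\qquad\text{and}\qquad\mathcal I\le C_\epsilon(N+p)\ \text{ if }N-q\ge\epsilon N .
\label{Ibound}
\end{equation}

Let $\phi=\sum_j\phi_j\Omega_j$ be a smooth, compactly supported vector field on $L$. In (\ref{ibp}) take the regular function
\[
F=\sum_j\phi_j(s)\,(z\cdot\Omega_jz-\Tr\Omega_j).
\]
The row $z$ is independent of $s$, and $\Cov(z\cdot\Omega_iz,\,z\cdot\Omega_jz)=2\langle\Omega_i,\Omega_j\rangle$. So $\E[F^2]=2\E\|\phi(s)\|^2$. By (\ref{field}) and dominated convergence, the left side of (\ref{ibp}) tends to $2\E[\dv\phi(s)]$ as $\eta\to0$. Thus
\[
|\E[\dv\phi(s)]|^2\le\tfrac12\,\mathcal I\;\E\|\phi(s)\|^2 .
\]
By the Riesz representation theorem there is a function $\xi:L\to L$ with $\E\|\xi(s)\|^2\le\mathcal I/2$ and
\begin{equation}
\E[\nabla f(s)]=-\E[f(s)\,\xi(s)]\qquad\text{for all }f\in C_c^\infty(L).
\label{score}
\end{equation}
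This says that $\xi$ is the weak logarithmic gradient of the law of $s$.

\subsection{Proof of Lemma \ref{lem:theta}}

Let $\Theta=A^{-1}\in\mathcal M$ be arbitrary. Whitening maps $L$ by $\mathcal T\Omega=A^{1/2}\Omega A^{1/2}$ onto a space with the same $q$. The whitened statistic $\tilde s$ satisfies $\langle\tilde s,\mathcal T\Omega\rangle=\langle s,\Omega\rangle$, that is, $s=\mathcal T^*\tilde s$. The previous subsection provides a function $\tilde\xi$ for $\tilde s$. By the chain rule, $\xi_\Theta(s):=\mathcal T^{-1}\tilde\xi(\tilde s)$ satisfies (\ref{score}) under $\Theta$. Also $\E_\Theta\|A^{1/2}\xi_\Theta A^{1/2}\|^2$ obeys the bounds (\ref{Ibound}).

Take a second point $\Theta'\in\mathcal M$. Apply (\ref{score}) under $\Theta'$ to the test function $f(t)e^{-\langle\Theta-\Theta',t\rangle}$. By (\ref{expfam}) this gives
\[
\E_\Theta[\nabla f(s)]=-\E_\Theta\big[f(s)\,(\xi_{\Theta'}(s)+\Theta'-\Theta)\big].
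\]
As $f$ is arbitrary, $\Theta+\xi_\Theta(s)=\Theta'+\xi_{\Theta'}(s)$ almost surely. Hence the statistic $\hat\Theta_m:=\Theta_*+\xi_{\Theta_*}(s)$ equals $\Theta_0+\xi_{\Theta_0}(s)$ for every $\Theta_0\in\mathcal M$, which proves the second moment bounds. Finally, use in (\ref{score}) the test functions $f(t/u)$ with $f(0)=1$, and let $u\to\infty$. This gives $\E[\xi_{\Theta_0}(s)]=0$, so $\hat\Theta_m$ is unbiased.\qed

\section{Variance of the regression estimator}
\label{app:var}

Let $l=n-m$ and $\mathbf b=l^{-1}\sum_{i>m}\bX_i\psi(T_i)$, so that $\hat\bb=\hat\Theta_m\mathbf b$. The two factors are independent. Lemma \ref{lem:theta} and (\ref{brill}) give $\E[\hat\bb]=\kappa(S)\bb_0$.

To bound the covariance at a given parameter point, we express the data, the model and the estimators in the whitened coordinates of that point, so that $\Theta_0=I$. Splitting $\bX_i$ into its components along and orthogonal to $\bb_0$ shows that $\E[\bX_i\bX_i\tp\psi(T_i)^2]\preceq\omega I$. Consequently
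\begin{equation}
\|\E[\mathbf b]\|^2\le\omega,\qquad\Cov(\mathbf b)\preceq\omega I/l .
\label{b}
\end{equation}

\subsection{Proof of Result \ref{res:var}(b)}

Take $m=n-1$. Then $\E\|\hat\bb\|^2\le\omega\,\E\|\hat\Theta_m\|^2\le C\omega\,n^6(n+p)$. So the relative variance is at most $Cn^6(n+p)\,\omega(S)/(S\kappa(S))^2$. This is bounded on $[S_1,S_2]$ and does not involve $\Theta_*$.\qed

\subsection{Proof of Result \ref{res:var}(c)}

Take $l=\lfloor\epsilon n/4\rfloor\ge\epsilon n/8$, $m=n-l$ and $m_0=n-3l$. Then $m_0-q\ge\epsilon n/4\ge8$ and $m_0+1\le n$. Lemma \ref{lem:theta} therefore applies to $m$ and to $m_0$, and gives $\E\|\hat\Theta_{m_0}\|^2\le C_\epsilon(n+p)$.

This controls the sum of the variances of all entries. We now convert it into a bound for each linear functional of $\hat\Theta_m$. Split the first $m$ covariate vectors into groups of sizes $m_0$, $l$ and $l$. Compute $\hat\Theta_{m_0}$ from the first group. Let $\hat A_1,\hat A_2$ be the averages of $\bX_i\bX_i\tp$ over the other two, and put $\Delta_j=I-\hat A_j$. Define
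\[
\Xi=I+\Delta_1+\Delta_1\hat\Theta_{m_0}\Delta_2 .
\]
At any point $\Theta=A^{-1}$ of the whitened model, its mean is $2I-A+(I-A)\Theta(I-A)=\Theta$. By sufficiency and completeness, $\E[\Xi|s]=\hat\Theta_m$, where $s$ is computed from all $m$ vectors. So although $\Xi$ is tuned to the true parameter, it bounds the variance of $\hat\Theta_m$, which is not.

At $\Theta_0=I$ the $\Delta_j$ are centred, and $\E\langle M,\Delta_j\rangle^2\le2\|M\|^2/l$ for every $M\in\R^{p\times p}$. Applying this to each entry gives $\E\|M\Delta_2M'\|^2\le2\|M\|^2\|M'\|^2/l$ for fixed $M,M'$. Since $\langle M,\Xi-I\rangle=\langle M+M\Delta_2\hat\Theta_{m_0},\Delta_1\rangle$, independence yields
\[
\Var\langle M,\hat\Theta_m\rangle\le\Var\langle M,\Xi\rangle\le\tau\|M\|^2,\qquad\tau:=\frac2l\Big(1+\frac2l\,\E\|\hat\Theta_{m_0}\|^2\Big)\le C_\epsilon\frac{1+\zeta}n .
\]
In particular $\E\|\hat\Theta_m\mathbf u\|^2\le1+p\tau$ for every unit vector $\mathbf u$. Conditioning on $\hat\Theta_m$ and using (\ref{b}), we find
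\begin{align*}
\Var(\mathbf u\cdot\hat\bb)&=\Var\big(\mathbf u\cdot\hat\Theta_m\E[\mathbf b]\big)+\E\big[\hat\Theta_m\mathbf u\cdot\Cov(\mathbf b)\,\hat\Theta_m\mathbf u\big]\\
&\le\tau\omega+\frac\omega l(1+p\tau)\le C_\epsilon(1+\zeta)^2\,\frac\omega n .
\end{align*}
Returning to the original coordinates gives (\ref{main}).\qed

\end{document}
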